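# The Sequence-Level Pareto Front of Speculative Decoding at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding saves calls to a large model by letting it check drafts written by a small one. Yin, Chen, Huang and Wang proved an instance-dependent lower bound on its cost for algorithms that are unbiased, verify one token at a time, and use a single draft. We prove a tight lower bound that needs none of these hypotheses.

Let $F(\delta)$ be the least expected number of target calls when the law of the entire output may be at total variation distance $\delta$ from the target. For all models, horizons, batch sizes and $\delta$, we show that $|\sqrt{F(\delta)}-\sqrt{\Lambda(\delta)}|\le 3/2$. Here $\Lambda(\delta)$ is the expected cost of an optimal unbiased decoder when the slowest $\delta$ fraction of its runs is counted as zero. The order of the error is optimal. We evaluate the front explicitly for one draft, and up to universal constants for any batch size.

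## 1 Introduction

Sampling $T$ tokens from a large language model $q$ ordinarily takes $T$ sequential calls. Speculative decoding [2, 3] drafts a continuation from a cheap model $p$, scores it with one call to $q$, keeps part of it, and appends a correction token.

Yin, Chen, Huang and Wang [1] studied the limits of this method. Their lower bound [1, Theorem 2] says that every unbiased, token-by-token, single-draft algorithm satisfies

$$
\mathbb E[N_{\rm rej}]\ \ge\ \mathbb E_q D,\qquad D(x):=\sum_{n=1}^T\mathsf{TV}\big(p(\cdot|x_{1:n-1}),\,q(\cdot|x_{1:n-1})\big),\tag{1}
$$

where $N_{\rm rej}$ counts rejections. Standard speculative decoding attains equality [1, Theorem 1].

Inequality (1) fails if any one of its three hypotheses is dropped. For batches, [1] leaves optimality open. For biased algorithms, it finds the Pareto front of a single token and leaves whole sequences open. This leads to the following question.

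*How many target calls are needed for a whole sequence, if the algorithm may use $M$ drafts per call, verify them in any way, and incur bias $\delta$?*

Our contributions are as follows.

We show that each instance assigns a price $C(x)$ to every output $x$ (Theorem 1). Every decoder, biased or not, pays at least this price on average, and the best unbiased decoder pays exactly this price on average. The same prices determine the optimal cost of any other output law, up to an error controlled by its KL divergence from $q$.

Next, we deduce the sequence-level Pareto front (Theorem 2). Up to a square-root error, bias $\delta$ saves only the cost of the slowest $\delta$ fraction of unbiased runs. For ergodic Markov models, it saves asymptotically a fraction $\delta$ of the calls per token.

Furthermore, we consider decoders that see $q$ only along their drafts (Theorem 3). With one draft, the best factor within which they can approach the optimal weighted sum of calls and bias is asymptotically $e/(e-1)$.

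The main technical step is an exponential moment bound for dual potentials, with constants independent of the models, the horizon and the batch size. Appendix A sketches the argument.

### 1.1 Related works

**Optimal unbiased verification.** Sun et al. [4] introduced block verification. They proved it optimal among unbiased single-draft verifiers that use on-path probabilities and carry no state between rounds. Thomas, Hidary and Pal [5] extended its one-round optimality to verifiers with full knowledge of $q$, and gave a linear program for one round with several drafts. The single-token multi-draft problem is studied in [6, 7]. Logarithmic gains from larger draft budgets appear in [9, 10, 11]. All these results require the output law to be exactly $q$.

**Biased verification.** The closest earlier result is the single-token front [1, Theorem 5]. Wang et al. [12] show that mixtures of $p$ and $q$ attain it. Li et al. [13] bound the bias of one relaxed round from above. We know of no earlier lower bound on the total number of calls under a bias constraint on the whole sequence.

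**Sources of the techniques.** Lemma 1 is occupation-measure duality [14], a discrete relative of transport with free end time [15]. Lemma 2 adapts the Garsia–Neveu stopping argument [16] to a maximum of independent drafts. Lemma 3 is the usual passage from exponential moments to transportation inequalities [17]. Trimmed means play a similar role in compression with errors [18]. Algorithm 1 is built from block verification [4], and its use of initial weights below one is related to traversal verification [8]. The distributions in Theorem 3 come from ski rental [19].

## 2 Preliminaries

### 2.1 Background

Fix a prompt, a finite vocabulary $\mathcal V$ and a horizon $T$. A *prefix* is a word of length at most $T$, and it is *complete* if its length is $T$. We write $u\preceq v$ if $v$ extends $u$.

The models $p$ and $q$ specify next-token distributions at every incomplete prefix. For $u\preceq v$, the product of the conditionals leading from $u$ to $v$ is written $p(v|u)$ or $q(v|u)$. Zero probabilities are allowed, and $a/0=\infty$ for $a>0$. Logarithms are natural.

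As in [1], drafting is free and drafts run to the horizon. Section 4.3 treats finite lookahead.

**Definition 1.** A *call* at an incomplete prefix $u$ draws $M$ independent drafts from $p(\cdot|u)$. It *scores* every incomplete prefix $v\succeq u$ of these drafts. It makes *available* the prefixes in

$$
\mathcal R=\{u\}\cup\{vy:\ v\text{ scored in this call},\ y\in\mathcal V\}.
$$

### 2.2 Problem Setup

**Definition 2.** A *decoder* starts with only the empty prefix available, and prefixes stay available once they become so. At each step it either makes a call at an available incomplete prefix, or halts and outputs an available complete prefix $X$. Its choices may depend on the whole past, on private randomness, and on all of $p$ and $q$. Each call uses fresh drafts. The number of calls is $N$, and we require $\mathbb EN<\infty$.

This class contains the token-by-token and batch algorithms of [1]. It also permits joint verification, memory across rounds, retries and backtracking. For the algorithms of [1], $N$ is one plus the number of rejections before position $T$.

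**Metrics for efficiency and quality.** For a law $\mu$ on $\mathcal V^T$ and $\delta\in[0,1]$, define

$$
\mathrm{OPT}(\mu)=\inf\{\mathbb EN: X\sim\mu\},\qquad F(\delta)=\inf\{\mathrm{OPT}(\mu):\mathsf{TV}(\mu,q)\le\delta\}.
$$

The function $F$ is the Pareto front.

**Trimmed means.** For an integrable random variable $Z\ge0$ with quantile function $Q_Z$, put

$$
\Lambda_Z(\delta)=\min\{\mathbb E[WZ]:0\le W\le1,\ \mathbb EW=1-\delta\}=\int_0^{1-\delta}Q_Z(s)\,ds .
$$

Allowing $\mathbb EW\ge1-\delta$ gives the same minimum. For a function $f\ge0$ on $\mathcal V^T$, the symbol $\Lambda_f$ refers to $f(X)$ with $X\sim q$.

## 3 Analysis on Efficiency and Optimality for General Decoders

**Definition 3.** For a real function $f$ on prefixes, the *gain* of a call at $u$ is $G_u=\max_{v\in\mathcal R}f(v)-f(u)$. We call $f$ a *potential* if $f(\emptyset)=0$, $f$ is nondecreasing along every path, and $\mathbb EG_u\le1$ at every incomplete $u$.

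Since $uy\in\mathcal R$ always, a potential grows by at most one per token. Potentials therefore form a compact set of functions with values in $[0,T]$. Let $C$ be a potential maximizing $\mathbb E_qf(X)$.

**Theorem 1 (Instance-dependent lower bound for biased and batch decoders).** *For all $p,q,T,M$, the following hold.*

*(1) For every law $\mu$ on $\mathcal V^T$,*

$$
\sqrt{\mathbb E_\mu C}\ \le\ \sqrt{\mathrm{OPT}(\mu)}\ \le\ \sqrt{\mathbb E_\mu C}+2\sqrt{\mathrm{KL}(\mu\|q)} .
$$

*In particular, $\mathrm{OPT}(q)=\mathbb E_qC$.*

*(2) Every decoder, whatever its output law, satisfies*

$$
\mathbb P\Big(N\le n,\ \ C(X)\ge(\sqrt n+\sqrt{2t})^2\Big)\le e^{-t}\qquad\text{for all }n,t>0 .
$$

The proof is in Appendix B.

**Takeaways.** The prices are fixed by the unbiased problem, but they also govern the biased ones. For example, under the constraint $\mathrm{KL}(\mu\|q)\le d$, the optimal cost lies between $\Gamma$ and $(\sqrt\Gamma+2\sqrt d)^2$, where $\Gamma$ is the least value of $\mathbb E_\mu C$ under that constraint. Part (2) says that a decoder can rarely produce an expensive output cheaply, even if it gives up on all other outputs.

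**Remark 1.** The constant $2$ in part (1) cannot be lowered below $1/5$, for any choice of prices (Appendix D.4).

The next two subsections give explicit substitutes for $C$, which we will use to evaluate the front. Their proofs are in Appendix C. Both rely on the following algorithm, which for $M=1$ is block verification [4].

> **Algorithm 1 (Batch block verification).** Start at $u=\emptyset$. While $u$ is incomplete, make a call at $u$. For $j=M,M-1,\dots,1$, scan draft $j$ with initial weight $a=1/j$, until a scan returns a prefix. Replace $u$ by that prefix.
>
> **Scan with initial weight $a$.**
>
> 1. Along the draft, set $w(u)=a$ and $w(vy)=\min\{1,\,w(v)q(y|v)/p(y|v)\}$.
> 2. Set $\rho(v,y)=(w(v)q(y|v)-p(y|v))_+$ if $|v|<T-1$, and $\rho(v,y)=w(v)q(y|v)$ if $|v|=T-1$. Let $\rho(v)=\sum_y\rho(v,y)$.
> 3. Visit the scored prefixes $v$ of this draft from longest to shortest. At $v$, with probability $\rho(v)/(1-w(v)+\rho(v))$, return $vy$ with $y\sim\rho(v,\cdot)/\rho(v)$. Here $0/0=0$.
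> 4. If nothing is returned, the scan fails.

### 3.1 A Single Draft

For $q(x)>0$, write $p_n=p(x_n|x_{1:n-1})$ and $q_n=q(x_n|x_{1:n-1})$. Define

$$
h_0=1,\qquad h_n=\min\Big\{1,\frac{h_{n-1}q_n}{p_n}\Big\},\qquad B(x)=1+\sum_{n=1}^{T-1}\Big(1-\frac{p_n}{h_{n-1}q_n}\Big)_+ .
$$

**Proposition 1.** *Algorithm 1 is unbiased for every $M$. For $M=1$, given $X=x$, its number of calls is a sum of independent Bernoulli variables with total mean $B(x)$, and $\mathrm{OPT}(q)=\mathbb E_qB$.*

If $h_{n-1}$ is replaced by $1$, the $n$-th summand has the same mean as the $n$-th term of (1).

### 3.2 Analysis for Batch Decoding

Define the *checkpoints* of $x\in\mathcal V^T$ as follows. Set $\tau_0=0$. Let $\tau_{k+1}$ be the least $n>\tau_k$ with

$$
q(x_{1:n}|x_{1:\tau_k})>(M+1)\,p(x_{1:n}|x_{1:\tau_k}),
$$

or $T$ if there is no such $n$. Let $J(x)$ be the first $k$ with $\tau_k=T$.

**Proposition 2.** *For every $M$, the function $J/3$ extends to a potential, and Algorithm 1 satisfies $\mathbb E[N|X]\le2J(X)$.*

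## 4 Analysis on the Optimal Cost–Bias Tradeoff for Whole Sequences

### 4.1 Characterization of the Pareto Front

**Theorem 2 (Pareto front).** *Let $N^*$ be the number of calls of any optimal unbiased decoder. For all $p,q,T,M$ and $\delta\in[0,1]$:*

*(1) $F(\delta)\ge\Lambda_C(\delta)$, and*

$$
\Big|\sqrt{F(\delta)}-\sqrt{\Lambda_{N^*}(\delta)}\Big|\le\frac32 .
$$

*(2) If $M=1$, then $\big|\sqrt{F(\delta)}-\sqrt{\Lambda_B(\delta)}\big|\le3/2$.*

*(3) For every $M$, $\ \Lambda_J(\delta)/3\le F(\delta)\le\big(\sqrt{2\Lambda_J(\delta)}+3/2\big)^2$.*

**Main Takeaways.** Part (1) gives $|F-\Lambda_{N^*}|\le3\sqrt{\Lambda_{N^*}}+9/4$. The relative error thus vanishes as the cost grows, uniformly over instances, batch sizes and bias levels. The square-root order cannot be improved (Appendix D.4).

Unlike the single-token front of [1], this front need not be a line. Take $M=1$, let $p$ always emit $1$, and let $q$ emit $0^n1^{T-n}$ with $n<T$ drawn from any law. Then $B=n+1$, so the front follows the trimmed mean of an arbitrary distribution. Linearity returns for ergodic models.

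**Corollary 1.** *Let $p$ and $q$ be time-homogeneous Markov chains on $\mathcal V$ with a fixed initial state, and let $q$ be irreducible and aperiodic. For each $M$ there is a rate $r_M$ such that, for every $\delta\in[0,1]$,*

$$
\lim_{T\to\infty}F(\delta)/T=(1-\delta)\,r_M .
$$

A trimmed mean also describes the front within the class of [1]. In that class, the decision at position $n$ uses only the verified prefix and the $n$-th draft token. The next result extends (1) to biased algorithms of this kind.

**Proposition 3.** *Let $F_{\rm tok}(\delta)$ be the least $\mathbb E[N_{\rm rej}]$ among single-draft token-by-token algorithms with bias at most $\delta$. Then $|F_{\rm tok}(\delta)-\Lambda_D(\delta)|\le\sqrt T/2$.*

These results are proved in Appendix D.

### 4.2 Decoding with On-Path Information

The biased decoders behind Theorem 2 use all of $q$. Call a decoder *on-path* if it is a single procedure for all targets that reads $q(\cdot|v)$ only at scored prefixes $v$. Algorithm 1 is on-path. For $\lambda>0$, put

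$$
\mathrm{Cost}_\lambda=\mathbb EN+\lambda\,\mathsf{TV}(\mathrm{law}(X),q),\qquad F_\lambda=\inf_\delta\,[F(\delta)+\lambda\delta].
$$

> **Algorithm 2 (Random budget).** Draw $\xi$ with density $e^{t/\lambda}/((e-1)\lambda)$ on $[0,\lambda]$. Run Algorithm 1 for at most $\lfloor\xi\rfloor$ calls. If it has not finished, make one more call and output a draft.

**Theorem 3.** *Algorithm 2 has $\mathrm{Cost}_\lambda\le11F_\lambda$ for every $M$. For $M=1$,*

$$
\mathrm{Cost}_\lambda\le\frac e{e-1}\big(\sqrt{F_\lambda}+1\big)^2+1 .
$$

*Conversely, fix $M$, $\gamma<e/(e-1)$ and $b\ge0$. For all large integers $\lambda$, every on-path decoder has $\mathrm{Cost}_\lambda>\gamma F_\lambda+b$ on some instance.*

The proof is in Appendix E.

### 4.3 Finite Lookahead and Arbitrary Queries

**Proposition 4.** *Suppose drafts contain at most $K$ tokens, and let $m=\lceil T/(K+1)\rceil$. With all quantities defined for this model, Theorem 1 holds unchanged, and*

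$$
\Big|\sqrt{F(\delta)}-\sqrt{\Lambda_{N^*}(\delta)+\delta m}\Big|\le2 .
$$

Returning to full lookahead, we can also drop the draft-and-verify format. A *query algorithm* submits $M$ arbitrary sequences per round, receives the target's conditionals along them, and finally outputs any sequence.

A *relabeling* $\sigma$ consists of a permutation $\sigma_v$ of $\mathcal V$ for each incomplete $v$. It acts by $\sigma(\emptyset)=\emptyset$ and $\sigma(vy)=\sigma(v)\sigma_v(y)$. Set $q^\sigma(y|v)=q(\sigma_v(y)|\sigma(v))$.

**Proposition 5.** *Let $p$ be uniform. Suppose a query algorithm has bias at most $\delta$ on every $q^\sigma$. Then on some $q^\sigma$ its expected number of rounds is at least $\Lambda_J(\delta)/3-1$. For $M=1$, this bound can be replaced by $F(\delta)-1$.*

Both proofs are in Appendix F.

## 5 Discussions

**On computing the batch optimum.** For $M\ge2$, the prices solve a linear program of exponential size, and the explicit function $J$ gives the front only up to constant factors. An efficient way to compute the leading constant remains open, as does the best factor in Theorem 3 for $M\ge2$.

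**On the choice of quality measure.** For ergodic Markov models with $r_M>0$, halving the number of calls per token requires sequence-level bias at least $1/2$ in the limit. Large gains from relaxed verification must then be justified by a weaker measure, such as task reward or divergence per token. Theorem 1 gives two-sided bounds for KL budgets proportional to $T$, but does not determine their exact rate.

## References

[1] M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS 2024. arXiv:2411.00841.

[2] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.

[3] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

[4] Z. Sun et al. Block verification accelerates speculative decoding. ICLR 2025. arXiv:2403.10444.

[5] R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961.

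[6] Z. Sun et al. SpecTr: Fast speculative decoding via optimal transport. NeurIPS 2023.

[7] Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR 2025.

[8] Y. Weng et al. Traversal verification for speculative tree decoding. 2025.

[9] S. Kobus, D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475.

[10] S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.

[11] T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.

[12] Z. Wang et al. DIVERSED: Relaxed speculative decoding via dynamic ensemble verification. AISTATS 2026. arXiv:2604.07622.

[13] X. Li, F. Zhang, C. Du, H. Ji. Annealed relaxation of speculative decoding for faster autoregressive image generation. AAAI 2026. arXiv:2601.09212.

[14] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

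[15] S. Dweik, N. Ghoussoub, Y.-H. Kim, A. Z. Palmer. Stochastic optimal transport with free end time. *Ann. Inst. H. Poincaré Probab. Statist.* 57, 2021.

[16] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[17] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1999.

[18] V. Kostina, Y. Polyanskiy, S. Verdú. Variable-length compression allowing errors. *IEEE Trans. Inf. Theory* 61, 2015.

[19] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.

# Appendix

## A Proof Sketch

By linear programming duality, $\mathrm{OPT}(\mu)$ is the largest value of $\mathbb E_\mu f$ over potentials. The difficulty is that the maximizing potential changes with $\mu$.

A potential is required only to have expected gain at most one per call. Since this holds at every prefix, a stopping argument shows that the gain has an exponential tail. Hence no decoder can raise any potential much faster than one unit per call.

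An optimal unbiased decoder raises $C$ at exactly unit rate. Along its runs, $C(X)$ is therefore close to $N^*$, while every other potential is at most about $N^*$. So $C$ nearly dominates each potential under $q$, with exponential tails. These tails let us transfer the comparison to other laws, including the law obtained by discarding the slowest runs.

## B Proof of Theorem 1

### B.1 Duality

**Lemma 1.** *For every $\mu$, we have $\mathrm{OPT}(\mu)=\max_f\mathbb E_\mu f$ over potentials, and some decoder attains this value.*

*Proof.* Fix a decoder and a potential $f$, and let $G_k$ be the gain of call $k$. By induction, $f\le G_1+\dots+G_k$ on all prefixes available after $k$ calls. The event $\{N\ge k\}$ is determined before the drafts of call $k$ are drawn. Therefore

$$
f(X)\le\sum_{k=1}^NG_k,\qquad\mathbb E\sum_{k=1}^NG_k\le\mathbb EN.\tag{2}
$$

This proves $\mathrm{OPT}(\mu)\ge\mathbb E_\mu f$.

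For the converse, a *rule* $a$ at $u$ maps each outcome of the drafts to an element of $\mathcal R$. There are finitely many rules. Let $P_{u,a}$ be the law of the selected prefix. Minimize $\sum_{u,a}z(u,a)$ over $z\ge0$, subject to

$$
\begin{aligned}
\sum_az(v,a)&=\mathbf 1\{v=\emptyset\}+\sum_{u,a}z(u,a)P_{u,a}(v)&&(v\text{ incomplete}),\\
\mu(x)&=\sum_{u,a}z(u,a)P_{u,a}(x)&&(x\text{ complete}).
\end{aligned}
$$

The program is feasible: at $u$, give weight $\mu(uy)$ to the rule that always selects $uy$.

Take an optimal $z$ and put $z(u)=\sum_az(u,a)$. Consider the decoder that, at $u$, makes a call and moves by rule $a$ with probability $z(u,a)/z(u)$. If $z(u)=0$, it uses any rule. By the first constraint and induction on $k$, the expected number of calls at $u$ among the first $k$ calls is at most $z(u)$. Hence $\mathbb EN\le\sum_uz(u)$. The second constraint gives $\mathbb P(X=x)\le\mu(x)$ for all $x$, so $X\sim\mu$.

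The dual program maximizes $\mathbb E_\mu f-f(\emptyset)$ subject to

$$
\sum_vP_{u,a}(v)f(v)-f(u)\le1\qquad\text{for all }u,a.
$$

These constraints say exactly that $\mathbb EG_u\le1$. Normalize a dual optimum by $f(\emptyset)=0$, and set $\bar f(v)=\max_{s\preceq v}f(s)$. For $v\in\mathcal R$, all prefixes between $u$ and $v$ lie in $\mathcal R$. So $\bar f(v)-\bar f(u)$ is at most the gain of $f$. Thus $\bar f\ge f$ is a potential, and strong duality completes the proof. ∎

### B.2 Exponential moments

**Lemma 2.** *Let $G$ be the gain of a potential in one call. For $0<\theta<1/2$,*

$$
\mathbb Ee^{\theta G}\le1+\frac\theta{1-2\theta}.
$$

*If $\mathbb EG=1$, then also $\mathbb Ee^{-\eta G}\le1-\dfrac\eta{1+2\eta}$ for all $\eta>0$.*

*Proof.* Let the call be at $u$. Let $G^i$ be the maximum of $f(vy)-f(u)$ over tokens $y$ and scored prefixes $v$ of draft $i$. The $G^i$ are i.i.d., and $G=\max_iG^i$. Fix $t\ge0$ and put $\pi=\mathbb P(G^1>t)$.

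Follow draft 1, and stop at the first scored $v$ that has a child with $f(vy)>f(u)+t$. Such a $v$ exists exactly when $G^1>t$. Either $v=u$ or $v$ is a child of an earlier scored prefix, so $f(v)\le f(u)+t$.

Given $v$, the rest of the draft is a draft from $v$. Its gain is at least $G^1-t$, and its mean gain is at most $\mathbb EG_v\le1$. Hence $\mathbb E(G^1-t)_+\le\pi$.

It follows that $I(t):=\mathbb E(G-t)_+$ satisfies

$$
I(t)\le\min\{1,M\pi\}\le2(1-e^{-M\pi})\le2\big(1-(1-\pi)^M\big)=2\,\mathbb P(G>t).
$$

The function $I$ is absolutely continuous, with $I'(t)=-\mathbb P(G>t)$ almost everywhere and $I(0)\le1$. So $I(t)\le e^{-t/2}$. For every real $s<1/2$, Taylor's formula gives

$$
\mathbb Ee^{sG}=1+s\,\mathbb EG+s^2\int_0^\infty e^{st}I(t)\,dt\le1+s\,\mathbb EG+\frac{2s^2}{1-2s}.
$$

Take $s=\theta$ and $s=-\eta$. ∎

For integrable $Y,Z\ge0$, write $Y\lhd_cZ$ if

$$
\mathbb E\exp\Big(\theta Y-\frac\theta{1-c\theta}Z\Big)\le1\qquad\text{for all }0<\theta<1/c .
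$$

**Lemma 3.** *Suppose $Y\lhd_cZ$. If $\mathbb P'$ has bounded density with respect to $\mathbb P$ and $\mathrm{KL}(\mathbb P'\|\mathbb P)\le d$, then*

$$
\sqrt{\mathbb E'Y}\le\sqrt{\mathbb E'Z}+\sqrt{cd}.
$$

*For every random variable $0\le W\le1$,*

$$
\sqrt{\mathbb E[WY]}\le\sqrt{\mathbb E[WZ]}+\sqrt{c/e}.
$$

*In particular, $\sqrt{\Lambda_Y(\delta)}\le\sqrt{\Lambda_Z(\delta)}+\sqrt{c/e}$.*

*Proof.* Apply the Donsker–Varadhan inequality $\mathbb E'U\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log\mathbb Ee^U$. With $\alpha=c\theta$, it gives

$$
\mathbb E'Y\le\frac{\mathbb E'Z}{1-\alpha}+\frac{cd}\alpha\qquad(0<\alpha<1).
$$

The infimum of the right side is $(\sqrt{\mathbb E'Z}+\sqrt{cd})^2$.

For the second claim we may assume $s=\mathbb EW>0$. Take the density $W/s$ and $d=\log(1/s)$, multiply by $\sqrt s$, and use $s\log(1/s)\le1/e$. For the last claim, take $W$ attaining $\Lambda_Z(\delta)$. ∎

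**Lemma 4.** *Let $f$ be any potential.*

*(a) Every decoder satisfies $f(X)\lhd_2N$.*

*(b) Every optimal unbiased decoder satisfies $N^*\lhd_2C(X)$.*

*(c) For $X\sim q$, we have $f(X)\lhd_4C(X)$.*

*Proof.* In each case we attach to every call a positive factor with conditional mean at most one. The running product, stopped at $N$, is a supermartingale. By Fatou's lemma, the full product has mean at most one.

(a) Use the factor $\exp(\theta G^f_k-\theta/(1-2\theta))$, together with Lemma 2 and (2).

(b) By Lemma 1, $\mathbb EC(X)=\mathbb EN^*$. Both inequalities in (2) are therefore equalities for $C$. So $C(X)=\sum_kG_k^C$ almost surely, and each call made has conditional mean gain exactly one. Put $\eta=\theta/(1-2\theta)$, so that $\eta/(1+2\eta)=\theta$. By Lemma 2, the factor $\exp(\theta-\eta G_k^C)$ has conditional mean at most one.

(c) Generate $X$ by an optimal unbiased decoder. For $\theta<1/4$, put $\eta=\theta/(1-4\theta)$, so that $\eta/(1+2\eta)=\theta/(1-2\theta)$. For $a,b\ge0$ we have $e^{a-b}\le e^a+e^{-b}-1$. By Lemma 2, the factor $\exp(\theta G_k^f-\eta G_k^C)$ has conditional mean at most

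$$
1+\frac\theta{1-2\theta}-\frac\eta{1+2\eta}=1 .
$$

Conclude using $f(X)\le\sum_kG_k^f$ and $C(X)=\sum_kG_k^C$. ∎

### B.3 Completing the proof

The lower bound in part (1) follows from Lemma 1. For the upper bound, assume $\mathrm{KL}(\mu\|q)<\infty$. Choose a potential $f$ with $\mathbb E_\mu f=\mathrm{OPT}(\mu)$, and apply Lemma 3 to Lemma 4(c).

For part (2), apply Markov's inequality to Lemma 4(a) with $f=C$ and $\theta=\alpha/2$:

$$
\mathbb P\Big(N\le n,\ C(X)\ge\frac n{1-\alpha}+\frac{2t}\alpha\Big)\le e^{-t}.
$$

Take $\alpha=\sqrt{2t}/(\sqrt n+\sqrt{2t})$. ∎

## C Proofs of Propositions 1 and 2

### C.1 The law of Algorithm 1

**Step 1: one scan.** We claim that, given that the draft passes through $v$, the scan returns at $v$ or at a longer prefix with probability $w(v)$. For $|v|=T-1$, this holds because $\rho(v)=w(v)$.

For shorter $v$, backward induction shows that it returns at a longer prefix with probability

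$$
\sum_y\min\{p(y|v),\,w(v)q(y|v)\}=w(v)-\rho(v).
$$

It therefore visits $v$ with probability $1-w(v)+\rho(v)$, and returns there with probability $\rho(v)$. This proves the claim. Hence the scan succeeds with probability $a$, and returns $vy$ with probability $p(v|u)\rho(v,y)$.

Prefixes with $q(v|u)=0$ are never returned. For the others, put

$$
L_u(v)=\max_{u\preceq z\preceq v}\frac{q(z|u)}{p(z|u)}.
$$

Let $S^a(v)=\min\{1,1/(aL_u(v))\}$ for incomplete $v$, and $S^a(v)=0$ for complete $v$. Induction along the path gives $p(v|u)w(v)=a\,q(v|u)S^a(v)$ for incomplete $v$, where the left side is zero if $p(v|u)=0$. Consequently,

$$
p(v|u)\rho(v,y)=a\,q(vy|u)\,[S^a(v)-S^a(vy)].
$$

**Step 2: one call.** Scan $j$ is reached with probability $\prod_{i=j+1}^M(1-1/i)=j/M$, independently of draft $j$. So a call at $u$ returns $vy$ with probability $q(vy|u)[S_u(v)-S_u(vy)]$, where

$$
S_u(v)=\frac1M\sum_{j=1}^M\min\Big\{1,\frac j{L_u(v)}\Big\}\tag{3}
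$$

for incomplete $v$, and $S_u=0$ on complete prefixes.

**Step 3: the whole run.** Multiply these probabilities over a run with output $x$. The factors of $q$ multiply to $q(x)$. The remaining factors are transition probabilities along $x$, because $S_u$ decreases from $1$ to $0$. Hence $X\sim q$. Given $X=x$, the successive prefixes form a Markov chain, in which a call at $u$ advances beyond $v$ with probability $S_u(v)$.

A call ends at an incomplete $v$ only if $L_u$ strictly increases at $v$. In that case $q(v|z)\ge p(v|z)$ for $u\preceq z\preceq v$. By induction over the calls, every prefix $u$ at which a call is made satisfies

$$
q(u|z)\ge p(u|z)\qquad\text{for all }z\preceq u.\tag{4}
$$

### C.2 Proof of Proposition 1

Unbiasedness was proved above. Let $M=1$. For $v=x_{1:n}$, write

$$
h(v)=h_n=\min_{z\preceq v}\frac{q(v|z)}{p(v|z)}.
$$

If $u$ satisfies (4) and $L_u(v)<\infty$, this minimum may be restricted to $z\succeq u$. Thus $h(v)=q(v|u)/(p(v|u)L_u(v))$.

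Given $X=x$, a call that advances beyond $v$ ends at the next incomplete prefix $vy$ with conditional probability

$$
1-\frac{L_u(v)}{L_u(vy)}=\Big(1-\frac{p(y|v)}{h(v)q(y|v)}\Big)_+ .
$$

This does not depend on where earlier calls ended. The events that a call ends at positions $1,\dots,T-1$ are therefore independent given $X=x$. One call always ends at $T$. This proves the statement about $B$.

Now take any unbiased decoder, and let $c(v)$ be the expected number of calls that score $v$. Every strict prefix of an available prefix has been scored, so $c(v)\ge q(v)$. Since drafts are fresh, $c(vy)\ge c(v)p(y|v)$ for incomplete $vy$. Hence $c\ge c^*$, where

$$
c^*(\emptyset)=1,\qquad c^*(vy)=\max\{q(vy),\,c^*(v)p(y|v)\}.
$$

By induction, $c^*(v)=q(v)/h(v)$ whenever $q(v)>0$. Each call scores exactly one prefix of length $T-1$. Summing the recursion level by level gives

$$
\mathbb EN\ge\sum_{|v|=T-1}c^*(v)=1+\sum_{|vy|<T}\big(q(vy)-c^*(v)p(y|v)\big)_+=\mathbb E_qB.\qquad∎
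$$

### C.3 Proof of Proposition 2

For a prefix $v$, let $J(v)$ count the checkpoints in $\{1,\dots,|v|\}$. This number depends only on $v$.

After a checkpoint prefix $z$, the possible next incomplete checkpoint prefixes are pairwise incomparable. Each satisfies $p(\cdot|z)<q(\cdot|z)/(M+1)$. A draft through $z$ therefore reaches one of them with probability at most $1/(M+1)$.

Let $H_i$ count the checkpoints of draft $i$ strictly between $|u|$ and $T$. Then $\mathbb P(H_i\ge1+j)\le(M+1)^{-j}$, so $\mathbb E(H_i-1)_+\le1/M$. The appended token adds at most one checkpoint. The gain of $J$ is thus at most

$$
2+\sum_{i=1}^M(H_i-1)_+,\tag{5}
$$

which has mean at most $3$. So $J/3$ is a potential.

For Algorithm 1, condition on $X=x$ and consider a call at $u$ with $\tau_k\le|u|<\tau_{k+1}$. By (4) and the definition of $\tau_{k+1}$, we have $L_u(x_{1:\tau_{k+1}-1})\le M+1$. By (3), the call reaches position $\tau_{k+1}$ with probability at least

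$$
\frac1M\sum_{j=1}^M\frac j{M+1}=\frac12 .
$$

On average, at most two calls therefore start in each of the $J(x)$ intervals. ∎

## D Proofs of Section 4.1

### D.1 Proof of Theorem 2

**Step 1: lower bounds.** If $\mathsf{TV}(\mu,q)\le\delta$, then $W=\min\{1,\mu/q\}$ has $q$-mean at least $1-\delta$. Every potential satisfies $\mathbb E_\mu f\ge\mathbb E_q[Wf]$. Lemma 1 gives

$$
F(\delta)\ge\Lambda_f(\delta)\qquad\text{for every potential }f.\tag{6}
$$

By Lemmas 3 and 4(b),

$$
\sqrt{\Lambda_{N^*}(\delta)}\le\sqrt{\Lambda_C(\delta)}+\sqrt{2/e}\le\sqrt{F(\delta)}+\sqrt{2/e}.\tag{7}
$$

**Step 2: upper bound.** We show that the call count $N$ of every unbiased decoder satisfies

$$
\sqrt{F(\delta)}\le\sqrt{\Lambda_N(\delta)}+\sqrt{1+2/e}.\tag{8}
$$

Since $F(1)=1$, assume $\delta<1$. Let $W$ attain $\Lambda_N(\delta)$, and put $\nu(x)=\mathbb E[W\mathbf 1\{X=x\}]$. Then $\nu\le q$, and $\nu$ has mass $1-\delta$. Let $f$ be an optimal potential for $\bar\nu=\nu/(1-\delta)$. By Lemmas 1, 3 and 4(a),

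$$
(1-\delta)\,\mathrm{OPT}(\bar\nu)=\mathbb E[Wf(X)]\le\big(\sqrt{\Lambda_N(\delta)}+\sqrt{2/e}\big)^2 .
$$

With probability $1-\delta$, run an optimal decoder for $\bar\nu$. Otherwise make one call and output a draft. Both the resulting law and $q$ dominate $\nu$, so the bias is at most $\delta$. Hence

$$
F(\delta)\le\big(\sqrt{\Lambda_N(\delta)}+\sqrt{2/e}\big)^2+\delta,\tag{9}
$$

which implies (8).

**Step 3: the three claims.** Part (1) follows from (6), (7) and (8), since $\sqrt{1+2/e}<3/2$.

For part (2), Proposition 1 lets us take $N^*$ from Algorithm 1. Restricting $W$ to functions of $X$ gives $\Lambda_{N^*}\le\Lambda_B$, so (8) proves the upper bound. The Bernoulli representation gives, for $\eta>0$,

$$
\mathbb E[e^{-\eta N^*}|X]\le e^{-(1-e^{-\eta})B(X)}\le e^{-\eta B(X)/(1+\eta)}.
$$

With $\theta=\eta/(1+\eta)$, this yields $B(X)\lhd_1N^*$. Lemma 3 and (7) now give

$$
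\sqrt{\Lambda_B(\delta)}\le\sqrt{F(\delta)}+(1+\sqrt2)/\sqrt e<\sqrt{F(\delta)}+3/2 .
$$

For part (3), apply (6) to $J/3$. Then apply (8) to Algorithm 1, for which $\Lambda_N\le2\Lambda_J$ by Proposition 2. ∎

### D.2 Proof of Corollary 1

Let $O_T(s)$ be the optimal unbiased cost for horizon $T$ and initial state $s$. Let $\pi$ be the stationary law of $q$. Put $a_T=\sum_s\pi(s)O_T(s)$ and $r=\inf_ba_b/b$.

Fix $b$. Decode consecutive blocks of length $b$ with optimal unbiased decoders, and decode any remaining tokens one at a time. The initial states of the blocks form an ergodic chain. The costs of successive blocks with a given initial state are i.i.d. and integrable. So this unbiased decoder has $N/T\to a_b/b$ almost surely, and $\mathbb EN/T\to a_b/b$.

Hence $\limsup_TO_T(s)/T\le r$ for every $s$. Since $a_T/T\ge r$ and $\pi>0$, we get $O_T(s)/T\to r$ for every $s$. In particular, $\mathbb E_qC/T\to r$.

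Apply Theorem 1(2) to the block decoder, with $t=\sqrt T$ and $n/T$ slightly above $a_b/b$. Choosing $a_b/b$ close to $r$ gives $q(C/T>r+\varepsilon)\to0$ for every $\varepsilon>0$. Since $0\le C/T\le1$ and its mean tends to $r$, we conclude that $\mathbb E_q|C/T-r|\to0$.

Therefore $\Lambda_C(\delta)/T\to(1-\delta)r$. By (6), (7) and (8), the difference $\sqrt{F(\delta)}-\sqrt{\Lambda_C(\delta)}$ is bounded. The claim follows with $r_M=r$. ∎

### D.3 Proof of Proposition 3

In this proof, $p_n$ and $q_n$ denote the next-token distributions after $x_{1:n-1}$. Let $A_n=\{y:q_n(y)>p_n(y)\}$, and let $\tilde x_n$ be the draft token examined at position $n$.

The indicator of a rejection at $n$ is at least $\mathbf 1\{X_n\in A_n\}-\mathbf 1\{\tilde x_n\in A_n\}$. Hence $N_{\rm rej}\ge D(X)+U(X)-U'$, where

$$
U(x)=\sum_n\big(\mathbf 1\{x_n\in A_n\}-q_n(A_n)\big),\qquad U'=\sum_n\big(\mathbf 1\{\tilde x_n\in A_n\}-p_n(A_n)\big).
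$$

Under $q$, the sum $U$ consists of martingale differences and has variance at most $T/4$. The same holds for $U'$ under the law of the run. So $\mathbb E_q(-U)_+$ and $\mathbb E(U')_+$ are each at most $\sqrt T/4$.

If the output law is $\mu$, weighting by $\min\{1,q(X)/\mu(X)\}$ gives

$$
\mathbb EN_{\rm rej}\ge\sum_x\min\{\mu(x),q(x)\}D(x)-\frac{\sqrt T}2\ge\Lambda_D(\delta)-\frac{\sqrt T}2 .
$$

For the upper bound, assume $s=1-\delta>0$, since otherwise we accept every token. Take $\nu\le q$ of mass $s$ attaining $\Lambda_D(\delta)$. Run standard speculative decoding with target $\nu+\delta p$, which has bias at most $\delta$. By the equality case of (1), its expected number of rejections is

$$
\frac12\sum_{v,y}|\nu(vy)-\nu(v)p(y|v)|=s\sum_n\mathbb E_{\bar\nu}\mathsf{TV}(p_n,\bar\nu_n),\qquad\bar\nu=\nu/s .
$$

We have $\mathrm{KL}(\bar\nu\|q)\le\log(1/s)$. The triangle inequality, Pinsker's inequality, Cauchy–Schwarz and the chain rule bound the right side by

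$$
\Lambda_D(\delta)+s\sqrt{T\log(1/s)/2}\le\Lambda_D(\delta)+\sqrt T/2.\qquad∎
$$

### D.4 Sharpness

**Theorem 1.** Let $M=1$, $T=2n$ and $0<\varepsilon\le1/2$, with all tokens independent. At odd positions, $p$ and $q$ are fair coins. At even positions, $p$ emits $0$ and $q$ emits $1$. For $s\in\{\pm1\}^n$, obtain $\mu_s$ from $q$ by giving coin $i$ the mean $1/2+s_i\varepsilon$.

Proposition 1 gives $\mathrm{OPT}(q)=n$ and $\mathrm{OPT}(\mu_s)=n(1+\varepsilon)$. Also $\mathrm{KL}(\mu_s\|q)\le4n\varepsilon^2$. The laws $\mu_s$ average to $q$. For any nonnegative prices with $\mathbb E_qC=n$, some $s$ therefore has $\mathbb E_{\mu_s}C\le n$. For this $s$,

$$
\sqrt{\mathrm{OPT}(\mu_s)}-\sqrt{\mathbb E_{\mu_s}C}\ge\tfrac25\varepsilon\sqrt n\ge\tfrac15\sqrt{\mathrm{KL}(\mu_s\|q)} .
$$

**Theorem 2(1).** Let $M=1$, let $p$ consist of fair coins, and let $q$ be the point mass at $0^T$. Then $C(0^T)=\mathrm{OPT}(q)=(T+1)/2$, so $F(1/2)\ge(T+1)/4$.

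For Algorithm 1, $N^*$ has the law of $1+\mathrm{Bin}(T-1,1/2)$. The central limit theorem gives $\Lambda_{N^*}(1/2)=(T+1)/4-\Theta(\sqrt T)$. Thus $\sqrt{F(1/2)}-\sqrt{\Lambda_{N^*}(1/2)}$ stays bounded away from zero.

## E Proof of Theorem 3

**Upper bounds.** Couple Algorithm 2 with a full run of Algorithm 1, which makes $N$ calls. Their outputs agree unless $N>\xi$. Direct integration gives

$$
\mathbb E\big[\min\{n,\xi\}+\lambda\mathbf 1\{\xi<n\}\big]=\frac e{e-1}\min\{n,\lambda\}.
$$

Also $\min\{N,\lambda\}\le WN+(1-W)\lambda$ for $0\le W\le1$. For every $\delta$, it follows that

$$
\mathrm{Cost}_\lambda\le\frac e{e-1}\,\mathbb E\min\{N,\lambda\}+1\le\frac e{e-1}\big(\Lambda_N(\delta)+\lambda\delta\big)+1 .
$$

For $M=1$, inequality (7) bounds $\Lambda_N(\delta)+\lambda\delta$ by $(\sqrt{F(\delta)+\lambda\delta}+1)^2$. For general $M$, use $\Lambda_N\le2\Lambda_J\le6F$, together with $F_\lambda\ge1$ and $6e/(e-1)<10$. Minimizing over $\delta$ proves both bounds.

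**Lower bound.** Let $T=\lambda^2$ and $\mathcal V=\{0,1\}$, and let $p$ always emit $1$. For $1\le n\le T$, let $q^{(n)}$ emit $0$ after $0^j$ for $j<n$, and emit $1$ everywhere else. On this instance $F_\lambda\le\min\{n,\lambda\}+1$, by either decoding exactly or stopping after one call.

Prefixes available after $k$ calls contain at most $k$ zeros. So the first $n$ calls receive the same answers on $q^{(n)}$ as on $q^{(T)}$. Moreover, a run on $q^{(n)}$ that halts after fewer than $n$ calls has the wrong output.

Let $\zeta$ be the number of calls an on-path decoder makes on $q^{(T)}$. Its cost on $q^{(n)}$ is then at least

$$
\mathbb E\big[\min\{\zeta,n\}+\lambda\mathbf 1\{\zeta<n\}\big].
$$

Draw $n\ge1$ with $\mathbb P(n>k)=(1-1/\lambda)^k$. For each fixed integer $\zeta$, the bracket has mean exactly $\lambda$. Replacing $n$ by $\min\{n,T\}$ lowers this mean by at most $2\lambda(1-1/\lambda)^T=o(1)$.

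The average cost is thus at least $\lambda-o(1)$. The average of $F_\lambda$ is at most $(1-1/e+o(1))\lambda$. For large $\lambda$, some instance therefore has $\mathrm{Cost}_\lambda>\gamma F_\lambda+b$. ∎

## F Proofs of Section 4.3

### F.1 Proof of Proposition 4

The draft length enters Appendix B only in Lemma 2. There, the rest of a draft after $v$ is now an initial part of a draft from $v$, so its mean gain is still at most one. Hence Theorem 1, (6) and (7) remain valid.

Every run has $N\ge m$, and accepting every draft attains $N=m$. The proof of (9) therefore gives

$$
F(\delta)\le\big(\sqrt{\Lambda_{N^*}(\delta)}+\sqrt{2/e}\big)^2+\delta m .
$$

Conversely, let a decoder have output law $\mu$ with $\mathsf{TV}(\mu,q)\le\delta$. Choose a function $W$ of $X$ with $0\le W\le\min\{1,q/\mu\}$ and mean $1-\delta$. Then $\mathbb EN\ge\mathbb E[WN]+\delta m$. By Lemmas 3 and 4(a), followed by (7),

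$$
\sqrt{\mathbb E[WN]}\ge\sqrt{\Lambda_C(\delta)}-\sqrt{2/e}\ge\sqrt{\Lambda_{N^*}(\delta)}-2\sqrt{2/e}.
$$

The map $t\mapsto\sqrt{t^2+\delta m}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Since $2\sqrt{2/e}<2$, the claim follows. ∎

### F.2 Proof of Proposition 5

Choose the permutations $\sigma_v$ independently and uniformly. After each round, reveal $\sigma_v$ at all incomplete prefixes of the submitted sequences. These permutations determine the answers. Call a prefix $z$ *known* if the permutations at all its strict prefixes have been revealed.

Consider a newly submitted $x$ whose longest known prefix $z$ is incomplete. The permutations at $z$ and further along $x$ are unrevealed. Given the past, $\sigma(x)$ is therefore a uniform continuation of $\sigma(z)$, that is, a draft from $p$. The prefixes that become known through $x$ are mapped to prefixes that this draft makes available.

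Let $f$ be any potential if $M=1$, and let $f=J/3$ otherwise. The maximum of $f(\sigma(z))$ over known $z$ then grows by at most one per round in conditional expectation. For $J/3$ this follows from (5), which needs neither independence between the drafts nor a common starting prefix.

Submit the output $X$ in one additional round. We obtain

$$
\mathbb Ef(\sigma(X))\le\mathbb E[\text{rounds}]+1 .
$$

The law $\mu$ of $\sigma(X)$ is within $\delta$ of $q$, because this holds for each $\sigma$. For $f=J/3$, the left side is thus at least $\Lambda_J(\delta)/3$. For $M=1$, choosing $f$ optimal for $\mu$ makes it equal to $\mathrm{OPT}(\mu)\ge F(\delta)$. Some relabeling needs at least the average number of rounds. ∎
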